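\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\U{{\cal U}}
\def\M{{\cal M}}
\def\D{{\cal D}}
\def\T{{\cal T}}
\def\EE{{\cal E}}
\def\m{{\sf m}}
\def\n{{\sf n}}
\def\e{\varepsilon}
\def\tr{\operatorname{tr}}
\def\Lip{\operatorname{Lip}}
\def\av{\operatorname{av}}
\title{First Order BSPDEs without concavity:\\ Lipschitz dependence of optimal controls on the model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The paper considers the control problems behind first order backward stochastic partial differential equations (BSPDEs). The state solves an ordinary differential equation whose coefficients are adapted to an arbitrary filtration and obey no specified evolution law. The dynamics are affine in a control from a convex compact set, the running reward is strongly concave in the control, both have bounded Lipschitz derivatives in the state, and the terminal reward is Lipschitz and semiconvex. No concavity in the state is assumed, so the optimal control for a given initial state can jump under an arbitrarily small change of the model. We prove that the optimal control, measured in $L^1$ over the initial state, is nevertheless a Lipschitz function of the model, and that the average loss from using a wrong model is quadratic in the error. The models being compared share a filtration, but the constants do not depend on it. The dimension and the finite horizon are arbitrary. We deduce error bounds for all nearly optimal strategies, and existence, uniqueness and Lipschitz stability of mean field equilibria with smooth, nearly monotone interaction.
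\end{abstract}

\section{Introduction}
Bender and Dokuchaev (2016, 2017) described the price of a swing option by a first order BSPDE that requires no equation for the underlying process $X$. Dokuchaev (2018) carried this approach to several dimensions. His argument for it is robustness: processes that cannot be told apart statistically may have very different evolution laws, so a method should not rely on such a law. His proofs use concavity in the state, and they give convergence of value functions, without a rate, when $X$ is approximated. The last section of his paper proposes further problems, on volume-weighted Asian options and on gradual liquidation, that are not concave.

This leaves open whether the \emph{strategies} are robust. If a strategy is computed from a slightly wrong process, how far is it from the optimal one, and how much is lost by using it? For strongly concave problems, the distance is of first order in the error and the loss is of second order. Without concavity, both statements fail at individual initial states.

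BSPDEs of Hamilton--Jacobi--Bellman type go back to Peng (1992); see Qiu (2026) for their viscosity theory. Stability of optimal \emph{values} is well studied; see Backhoff-Veraguas {\em et al} (2020) for Lipschitz bounds, and Bartl and Wiesel (2023) for first order sensitivities of convex multiperiod problems. Quadratic bounds on the loss are known for linear-quadratic control (Mania {\em et al} (2019)). For other problems, improved bounds are usually derived from a margin condition, which postulates that near ties between decisions are rare; see, e.g., Hu {\em et al} (2022). The closest work on non-concave first order BSPDEs is Cardaliaguet and Souganidis (2022). For a Brownian filtration and a non-degenerate quadratic Hamiltonian, they prove that an optimal trajectory exists and is unique for almost every initial state. Their argument goes through uniqueness for a continuity equation, and the conclusion is qualitative.

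The present paper shows that the two estimates of the strongly concave theory hold without any concavity in the state, once they are averaged over the initial state (Theorem \ref{ThM}). We need strong concavity in the control and the regularity listed in Section \ref{secP}. We do not need a margin condition, a short horizon, controllability, or a regularizing noise. Only $n$ real parameters are averaged, whereas the perturbation is an arbitrary adapted process and new ties may appear whenever information arrives. To the best of our knowledge, these estimates are new even for a Brownian filtration and a quadratic Hamiltonian. They imply error bounds for nearly optimal strategies, however these were computed (Theorem \ref{ThE}), and well-posedness of a class of equilibria (Theorem \ref{ThG}).

The proof uses the Hessian of the solution of the BSPDE, shifted by a constant, as a random metric along the characteristics. We introduce two energies in this metric, one estimated backward in time and one forward. Their growth rates are unbounded, but each is at most the rate at which the characteristics expand volume, up to a constant. The total expansion is bounded because the characteristics have bounded speed.

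Some ingredients have predecessors. Integrating the twice differentiated equation along viscous characteristics is the adjoint method of Evans (2010). The use of $L^1$ norms for semiconcave solutions appears in Lin and Tadmor (2001). In the static deterministic case, the loss estimate is related to the stability of the semi-dual functional in optimal transport (H\"utter and Rigollet (2021)), which is proved by Legendre duality.

\section{Problem setting}\label{secP}
Let $(\Omega,\F,\P)$ carry a filtration $\{\F_t\}_{t\in[0,T]}$ satisfying the usual conditions. Let $K\subset\R^l$ be nonempty, convex and compact, and let $\U$ be the set of progressively measurable processes with values in $K$. Controls that agree $dt\times d\P$-a.e.\ are identified. We fix $\gamma>0$ and a bounded open cube $O\subset\R^n$ of initial states.

A \emph{model} is a collection $\m=(b,B,f,\xi)$. Here $b(t,y)\in\R^n$, $B(t,y)\in\R^{n\times l}$ and $f(t,y,u)\in\R$ are progressively measurable and continuous in $(y,u)\in\R^n\times K$, and $\xi(y)$ is $\F_T$-measurable. For $\Lambda>0$, let $\M(\Lambda)$ be the set of models satisfying the following conditions, the first three for all $(t,\omega)$.
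\begin{itemize}
\item[(A1)] The functions $b,B,D_yb,D_yB$ are bounded by $\Lambda$, and $D_yb,D_yB$ are $\Lambda$-Lipschitz in $y$.
\item[(A2)] The derivative $D_yf$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $(y,u)$. The function $f+\frac\gamma2|u|^2$ is concave in $u\in K$.
\item[(A3)] The function $\xi$ is $\Lambda$-Lipschitz, and $\xi+\frac\Lambda2|y|^2$ is convex.
\item[(A4)] $\E\big[\int_0^T\sup_{y,u}|f|\,dt+\sup_y|\xi|\big]<\infty$.
\end{itemize}
The set $\M(\Lambda)$ is convex. The letter $C$ denotes constants that depend only on $n,l,T,K,\gamma,\Lambda$ and $O$.

\subsection{Optimal control problem}
Put $\beta(t,y,u)=b(t,y)+B(t,y)u$. For $u\in\U$, let $Y=Y^{y,u}$ solve
\[
\dot Y_t=\beta(t,Y_t,u_t),\qquad Y_0=y .
\]
The problem is
\begin{equation}\label{problem}
\hbox{Maximize}\quad F(y,u)=\E\Big[\int_0^Tf(t,Y_t,u_t)\,dt+\xi(Y_T)\Big]\quad\hbox{over}\quad u\in\U .
\end{equation}
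Let $V(y)=\sup_uF(y,u)$. The associated first order BSPDE is
\begin{equation}\label{BSPDE}
J(t,y)=\E\Big\{\xi(y)+\int_t^TH(s,y,D_yJ(s,y))\,ds\,\Big|\,\F_t\Big\},\qquad
H=\max_{u\in K}\,(p^\top\beta+f).
\end{equation}
Formally, $V=\E J(0,\cdot)$. We work only with smooth approximations of (\ref{BSPDE}), so no notion of generalized solution is needed.

\subsubsection*{Applications in finance}
Trajectories from $O$ stay in a bounded set, and the coefficients can be cut off outside this set. With this convention, the following problems are covered.
\begin{enumerate}
\item \emph{Swing options with a non-concave settlement.} Take $\dot Y=u\in[0,1]^n$ and $f=u^\top X_t-u^\top Gu$, where $G$ is positive definite and $X$ is any square integrable progressively measurable process. The settlement $\xi$ can be any maximum of finitely many $C^2$ functions.
\item \emph{Volume-weighted Asian options.} The state consists of the accumulated volume $y_1$ and payment $y_2$. Take $B=(1,X_t)^\top$ with bounded $X$, $K=[0,1]$, $f=-\frac\gamma2u^2$ and $\xi=(y_2/y_1-k)_+$, with $y_1$ bounded below on $O$ by a positive number.
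\item \emph{Gradual liquidation.} With the same dynamics and cost, take $\xi=U(y_2)-c(1-y_1)^2$, where $U\in C^2$ need not be concave.
\end{enumerate}
These are versions of the problems in Dokuchaev (2018), with a quadratic cost of the rate and without a hard terminal constraint.

\subsection*{Existence of optimal $u$ and properties of $V$}
The next lemma is a preliminary step. For quadratic Hamiltonians and Brownian filtrations, its existence and uniqueness part is Proposition 2.13 in the arXiv version of Cardaliaguet and Souganidis (2022).

\begin{lemma}\label{lemmaE}
Let $\m\in\M(\Lambda)$. Then $V$ is Lipschitz and semiconvex. For all $y$ in a Borel set of full Lebesgue measure, problem (\ref{problem}) has a unique optimal control $u^*(y)$, and every maximizing sequence converges to it in $L^2([0,T]\times\Omega)$. On this set, the map $y\mapsto u^*(y)\in L^2$ is continuous.
\end{lemma}

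We always take a version of $u^*$ that is jointly measurable in $(y,t,\omega)$, and we write $Y^*(y)$ for the optimal trajectory.

\section{The main result}
For two models $\m^i=(b^i,B^i,f^i,\xi^i)$, $i=0,1$, put
\begin{align*}
\delta_t={}&\sup_y\big(|b^1-b^0|+|B^1-B^0|+|D_y(b^1-b^0)|+|D_y(B^1-B^0)|\big)\\
&+\Lip_{(y,u)}(f^1-f^0),
\end{align*}
where the coefficients are taken at time $t$. Put also
\[
\bar\delta=\Lip(\xi^1-\xi^0),\qquad d(\m^0,\m^1)^2=\E\Big[\int_0^T\delta_t^2\,dt+\bar\delta^{\,2}\Big].
\]
Let $F^i,V^i,u^i(y),Y^i(y)$ be the functional, the value, the optimal control and the optimal trajectory for $\m^i$.

\begin{theorem}\label{ThM}
Let $\m^0,\m^1\in\M(\Lambda)$ be models on the same filtered probability space, and let $d=d(\m^0,\m^1)$. Then
\begin{align}
\E\int_0^T\Big(\int_O|u^1_t(y)-u^0_t(y)|\,dy\Big)^2dt&\le Cd^2,\label{Mu}\\
\E\Big(\int_O\sup_{t\le T}|Y^1_t(y)-Y^0_t(y)|\,dy\Big)^2&\le Cd^2,\label{MY}\\
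0\le\int_O\big[V^0(y)-F^0(y,u^1(y))\big]\,dy&\le Cd^2.\label{Mloss}
\end{align}
The constant $C$ does not depend on the probability space or on the filtration.
\end{theorem}

The integrand in (\ref{Mloss}) is the loss of an agent who optimizes in the model $\m^1$ when the true model is $\m^0$. All integrands are nonnegative, so $dy$ can be replaced by any measure with a bounded density on $O$.

\begin{example}\label{ex}\rm
The exponents in Theorem \ref{ThM} cannot be improved. Take $n=l=T=1$, $O=(-1,1)$, $K=[-2,2]$, $\dot Y=u$, $f=xu-u^2/2$ and $\xi(y)=|y|$, with a constant input $x\in[0,1]$. The optimal control is the constant
\[
u^x(y)=x+{\rm sign}(y+x).
\]
Thus $u^x-u^0$ equals $2+x$ on $(-x,0)$ and equals $x$ elsewhere. Its norm in $L^p(O)$ is of order $x^{1/p}$, so (\ref{Mu}) fails if $L^1(O)$ is replaced by $L^p(O)$ with $p>1$. The loss from using $u^x$ when the true input is $0$ equals $x^2/2+2|y|{\bf 1}_{(-x,0)}(y)$. Its supremum is of order $x$, and its integral is of order $x^2$.
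\end{example}

\begin{example}\label{ex2}\rm
Averaging alone does not give continuity. In Example \ref{ex}, allow $x\in[-1,1]$ and replace $|Y_T|$ by the path-dependent reward $|Y_T-Y_0|$. Then $u^x(y)=x+{\rm sign}\,x$ jumps at $x=0$ for every $y$. A jump for every $y$ also occurs for $f=xu$ and $\xi=0$, so the condition $\gamma>0$ cannot be dropped.
\end{example}

\section{On numerical implementation}
\subsection*{Approximation of the underlying process}
\begin{corollary}\label{corX}
\begin{itemize}
\item[(i)] Let $b,B,f$ depend on the current value $x$ of an input process, and let $b,B,D_yb,D_yB,D_yf,D_uf$ be $\Lambda$-Lipschitz in $x$. Suppose that progressively measurable inputs $X^0,X^1$ give models in $\M(\Lambda)$ with the same $\xi$. Then (\ref{Mu})--(\ref{Mloss}) hold with $d^2$ replaced by $\E\int_0^T|X^1_t-X^0_t|^2dt$.
\item[(ii)] Let $\m\in\M(\Lambda)$, and let $D_y\xi$ be $\Lambda$-Lipschitz. Consider the state equations $Y_t=y+\int_0^t\beta\,ds+Z^i_t$, where $Z^0,Z^1$ are adapted and right continuous with left limits. Then (\ref{Mu}) and (\ref{Mloss}) hold with $d^2$ replaced by $\E\big[\int_0^T|Z^1_t-Z^0_t|^2dt+|Z^1_T-Z^0_T|^2\big]$.
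\end{itemize}
\end{corollary}

For instance, suppose that a Wiener input is replaced by its moving average over the last $h$ units of time. This is the situation of Example 4.1 in Dokuchaev (2018). The optimal strategy then changes by $O(h^{1/2})$, and the average loss is $O(h)$. If $\E|X_t-X_s|^2\le c|t-s|^{2a}$, then sampling $X$ with step $h$, with the filtration unchanged, gives the orders $h^a$ and $h^{2a}$. Part (ii) with $Z^1=\sqrt{2\nu}\,W$ and $Z^0=0$ gives the rate $\sqrt\nu$ for optimal controls in the limit of vanishing noise.

\subsection*{Error bounds for nearly optimal strategies}
A numerical method need not produce the exact optimum of any model. The next theorem requires only a bound on its loss.

For a function $\phi$ and a signed measure $\mu$ on $\R^n$, put
\[
\|\phi\|=\max\big(\sup|\phi|,\ \sup|D\phi|,\ \Lip D\phi\big),\qquad
\|\mu\|_*=\sup_{\|\phi\|\le1}\int\phi\,d\mu .
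\]
The second norm metrizes weak convergence of probability measures on a compact set. Let $\pi$ be a probability measure on $O$ with density at most $\Lambda$.

\begin{theorem}\label{ThE}
Let $\m\in\M(\Lambda)$, let $u(y)\in\U$, $y\in O$, be any jointly measurable family of controls, and put
\[
\e=\int_O\big[V(y)-F(y,u(y))\big]\,\pi(dy).
\]
Let $\mu_t$ and $\mu_t^*$ be the images of $\pi$ under the random maps $y\mapsto Y_t^{y,u(y)}$ and $y\mapsto Y^*_t(y)$. Then
\begin{equation}\label{Elaw}
\E\int_0^T\|\mu_t-\mu^*_t\|_*^2\,dt\le C\e .
\end{equation}
If $\pi$ is uniform on $O$, then also
\begin{equation}\label{Eu}
\int_O\E\int_0^T|u_t(y)-u^*_t(y)|^2\,dt\,dy\le C\e^{1/(n+2)} .
\end{equation}
\end{theorem}

\section{On equilibria}
Consider a population with initial distribution $\pi$, all of whose members observe $\{\F_t\}$. Each receives an additional running reward $\Psi(t,y,\mu_t)$, where $\mu_t$ is the current distribution of the states. Assume that $\Psi$ is progressively measurable and that, for all $(t,\omega)$ and all probability measures $\mu,\mu'$,
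\begin{align}
&\|\Psi(t,\cdot,\mu)\|\le\Lambda,\qquad \|\Psi(t,\cdot,\mu)-\Psi(t,\cdot,\mu')\|\le\Lambda\|\mu-\mu'\|_*,\label{Psi1}\\
&\int\big(\Psi(t,y,\mu)-\Psi(t,y,\mu')\big)\,(\mu-\mu')(dy)\le\lambda_0\|\mu-\mu'\|_*^2.\label{Psi2}
\end{align}
For $\lambda_0=0$, (\ref{Psi2}) is the monotonicity condition of Lasry and Lions (2007), written for rewards. An \emph{equilibrium} is a progressively measurable process $\mu$ such that, $dt\times d\P$-a.e., $\mu_t$ is the image of $\pi$ under the optimal flow for the running reward $f+\Psi(t,y,\mu_t)$.

\begin{theorem}\label{ThG}
There is $\lambda_0>0$, depending only on $n,l,T,K,\gamma,\Lambda,O$, with the following property. Under (\ref{Psi1})--(\ref{Psi2}), every $\m\in\M(\Lambda)$ has a unique equilibrium. For two models with the same $\Psi$, the equilibrium controls and trajectories satisfy (\ref{Mu}) and (\ref{MY}).
\end{theorem}

Equilibria adapted to a Brownian common noise were obtained under monotonicity and further structural conditions by Carmona {\em et al} (2016), Cardaliaguet and Souganidis (2022), and Cardaliaguet {\em et al} (2022). Theorem \ref{ThG} gives Lipschitz stability and allows any filtration. It also allows a small violation of monotonicity, so it covers every sufficiently weak interaction satisfying (\ref{Psi1}).

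\section{The proofs}
\subsection{Some preliminary results}
{\em Proof of Lemma \ref{lemmaE}.} Fix $\omega$, a control $u$ and a starting time $s$. By (A1), the Jacobian of the state with respect to the starting point $x$ is bounded, has a bounded inverse, and is Lipschitz in $x$. Let ${\cal R}^u_s(x)$ be the reward collected on $[s,T]$, including $\xi$. By (A2) and (A3), it is Lipschitz and semiconvex in $x$, with constants $C$. The same is therefore true for $F(\cdot,u)$ and for $V$.

{\em Step 1: the midpoint of two controls.} Fix $y$ and $u^+,u^-\in\U$, with trajectories $Y^\pm$. Put
\[
z=Y^+-Y^-,\quad e=u^+-u^-,\quad \bar Y=\tfrac12(Y^++Y^-),\quad \bar u=\tfrac12(u^++u^-),
\]
\[
\e=V(y)-\tfrac12\sum_\pm F(y,u^\pm),\qquad I_t=\int_0^t(|z|^2+|z||e|)\,ds,\qquad Z^h=Y^{y+h,\bar u}.
\]
Taylor expansion at $\bar Y$ gives
\begin{align*}
\Big|\tfrac12\sum_\pm\beta(t,Y^\pm,u^\pm)-\beta(t,\bar Y,\bar u)\Big|&\le C(|z|^2+|z||e|),\\
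\tfrac12\sum_\pm f(t,Y^\pm,u^\pm)-f(t,\bar Y,\bar u)&\le-\tfrac\gamma8|e|^2+C(|z|^2+|z||e|).
\end{align*}
By Gronwall's inequality, $|Z^0_t-\bar Y_t|\le CI_t$. Hence
\begin{equation}\label{mid}
\int_0^tf(s,Z^0,\bar u)\,ds\ge\frac12\sum_\pm\int_0^tf(s,Y^\pm,u^\pm)\,ds+\frac\gamma8\int_0^t|e|^2ds-CI_t .
\end{equation}
Take $t=T$, and use the Lipschitz property of $\xi$, the bound $F(y,\bar u)\le V(y)$, and Young's inequality. We obtain
\begin{equation}\label{uY}
\E\int_0^T|e|^2dt\le C\Big(\e+\E\int_0^T|z|^2dt+\E|z_T|\Big).
\end{equation}

{\em Step 2: an estimate on one scale.} For $r\in(0,1]$, let $\tau=\tau(r)=\inf\{t:|z_t|\ge r\}\wedge T$. Let $\av$ denote the average over the $2n$ vectors $h$ of length $\ell r$ that lie on the coordinate axes. Let $N$ be the Jacobian of $h\mapsto Z^h_\tau$ at $0$, and define the $\F_\tau$-measurable weights
\[
w^\pm(h)=\frac12\pm\frac{n}{4\ell^2r^2}\,h^\top N^{-1}z_\tau .
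\]
Fix the constant $\ell$ so large that $w^\pm\in[0,1]$. Since $\av hh^\top=(\ell^2r^2/n)I$, we have $\av2w^\pm=1$ and $\av2w^\pm Nh=\pm z_\tau/2$. Also $|Z_\tau^h-Z_\tau^0-Nh|\le Cr^2$. Therefore
\[
|\av 2w^\pm Z^h_\tau-Y^\pm_\tau|\le C(r^2+I_\tau).
\]
The points $Z^h_\tau$ lie within $Cr$ of each other. Jensen's inequality for semiconvex functions gives
\begin{equation}\label{jen}
\av2w^\pm{\cal R}^{u^\pm}_\tau(Z^h_\tau)\ge{\cal R}^{u^\pm}_\tau(Y^\pm_\tau)-C(r^2+I_\tau).
\end{equation}
Starting from $y+h$, one may use $\bar u$ until $\tau$ and then whichever of $u^\pm$ has the larger conditional expected reward. A maximum dominates a weighted mean, so
\[
V(y+h)\ge\E\Big[\int_0^\tau f(s,Z^h,\bar u)\,ds+\sum_\pm w^\pm(h){\cal R}^{u^\pm}_\tau(Z^h_\tau)\Big].
\]
The integral is semiconvex in $h$, so its average is at least its value at $h=0$ minus $Cr^2$. Averaging, and using (\ref{mid}), (\ref{jen}) and Young's inequality, we get
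\begin{equation}\label{scale}
\E\int_0^{\tau(r)}|e|^2dt\le C\big(\e+\Theta(y)r^2\big),\qquad
\Theta(y)=1+\sup_{0<r\le1}\frac{(\av V(y+h)-V(y))_+}{r^2}.
\end{equation}
The function $\Theta$ is Borel. It is finite a.e., because a semiconvex function has a second order expansion at almost every point (Alexandrov's theorem).

{\em Step 3: counting scales.} This step is in the spirit of Crippa and De Lellis (2008). Fix $r\in(0,1]$ and an integer $k\ge1$. Put $r_j=2^{j-k}r$ and $\tau_j=\tau(r_j)$ for $0\le j\le k$, and suppose that $\e\le r_0^2$. On the event $\{\sup|z|>r\}$, we have $r_j/2\le C\int_{\tau_{j-1}}^{\tau_j}(r_j+|e|)\,dt$ for $1\le j\le k$. Divide by $r_j$, sum, and apply the Cauchy--Schwarz inequality. On this event,
\[
k^2\le C+C\sum_{j=1}^kr_j^{-2}\int_0^{\tau_j}|e|^2dt .
\]
By (\ref{scale}), $\P(\sup|z|>r)\le C\Theta(y)/k$.

Let $\Theta(y)<\infty$. We have shown that the trajectories of any maximizing sequence are Cauchy in probability, uniformly in time. They are bounded, so by (\ref{uY}) the controls are Cauchy in $L^2$. The functional $F(y,\cdot)$ is continuous in $L^2$, so the limit is optimal. Interlacing two maximizing sequences gives uniqueness. Finally, if $y_j\to y$, then $u^*(y_j)$ is a maximizing sequence at $y$, which gives continuity. $\Box$

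\subsection{Reduction to piecewise constant models}
We begin the proof of Theorem \ref{ThM}, assuming $d<\infty$. Gronwall's inequality gives
\[
\sup_t|Y^1_t-Y^0_t|\le C\int_0^T(|u^1_t-u^0_t|+\delta_t)\,dt,
\]
so (\ref{MY}) follows from (\ref{Mu}).

We may assume that $\xi^0,\xi^1$ are smooth, with bounded derivatives of all positive orders. Indeed, mollification preserves $\M(\Lambda)$, does not increase $d$, and changes $F^i$ by a uniformly small amount. By Lemma \ref{lemmaE}, the optimal controls converge for a.e.\ $y$ along a sequence of mollifications, and (\ref{Mu}), (\ref{Mloss}) pass to the limit.

For $\theta\in[0,1]$, let $\m^\theta=(1-\theta)\m^0+\theta\m^1$, with the corresponding $F^\theta,V^\theta,u^\theta$. We will prove (\ref{Mu}) together with the following statement:
\begin{equation}\label{conc}
\theta\mapsto\int_OV^\theta(y)\,dy-Cd^2\theta^2\quad\hbox{is concave on }[0,1].
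\end{equation}

\begin{lemma}\label{lemmaL}
Statement (\ref{conc}) implies (\ref{Mloss}).
\end{lemma}
{\em Proof.} Fix a control $u$, and let $Y$ be its trajectory in the model $\m^\theta$. By (A1), $\partial_\theta Y$ is bounded by $C\int_0^T\delta\,dt$ and is Lipschitz in $\theta$ with constant $C(\int_0^T\delta\,dt)^2$. We have
\[
\partial_\theta F^\theta(y,u)=\E\Big[\int_0^T\big(f^1-f^0+D_yf^\theta\cdot\partial_\theta Y\big)dt+\xi^1-\xi^0+D\xi^\theta\cdot\partial_\theta Y_T\Big],
\]
with the coefficients evaluated along $(Y,u)$. This expression is bounded, and it is continuous in $(\theta,u)\in[0,1]\times L^2$. It is Lipschitz in $\theta$, and by (A2) and (A3) its derivative is at least $-Cd^2$.

Let $\rho(\theta)=\int_O[V^\theta(y)-F^\theta(y,u^1(y))]\,dy$. By (\ref{conc}), the function $\rho(\theta)-Cd^2(1-\theta)^2$ is concave. Since $F^1(y,u^\theta)\le F^1(y,u^1)$,
\[
0\le\rho(\theta)\le\int_O\int_\theta^1\big[\partial_sF^s(y,u^1(y))-\partial_sF^s(y,u^\theta(y))\big]\,ds\,dy .
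\]
Along any sequence $\theta\uparrow1$, Lemma \ref{lemmaE} gives $u^\theta(y)\to u^1(y)$ for a.e.\ $y$. Hence $\rho(\theta)=o(1-\theta)$. The concave function above thus vanishes at $1$ together with its left derivative, and so it is nonpositive. Take $\theta=0$. $\Box$

\medskip
Call the setting \emph{finite} if there are times $0=t_0<\dots<t_k=T$ and finite $\sigma$-algebras $\G_0\subset\dots\subset\G_k$ such that, up to null sets, $\F_t=\G_j$ on $[t_j,t_{j+1})$ and $\F_T=\G_k$, and if the coefficients are constant in time on these intervals. Piecewise constant approximations of this kind are used in Dokuchaev (2018) and in Cardaliaguet and Souganidis (2022).

\begin{lemma}\label{lemmaF}
It suffices to prove (\ref{Mu}) and (\ref{conc}) in the finite setting.
\end{lemma}
{\em Proof.} The functions $F^\theta(y,u)$ are equicontinuous in $(y,\theta)$. Hence there is a countable set $\U_0\subset\U$ such that $V^\theta(y)=\sup_{\U_0}F^\theta(y,\cdot)$ for all $(y,\theta)$. Given a dyadic partition and increasing finite $\sigma$-algebras $\G_j\subset\F_{t_j}$, define
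\[
(\Pi Z)_t=\frac1{t_{j+1}-t_j}\,\E\Big\{\int_{t_j}^{t_{j+1}}Z_s\,ds\,\Big|\,\G_j\Big\},\qquad t\in[t_j,t_{j+1}).
\]
Adapted dyadic step processes with finitely many values are dense among integrable progressively measurable processes with values in a separable Banach space. The operator $\Pi$ is a contraction in $L^1$, and it fixes any finite set of such step processes when the partition and the $\G_j$ are fine enough. By a diagonal choice, we get a sequence of partitions and $\sigma$-algebras along which
\[
\Pi u\to u\ \ (u\in\U_0),\qquad \Pi(b^i,B^i,f^i)\to(b^i,B^i,f^i),\qquad \E\{\xi^i|\G_k\}\to\xi^i .
\]
The convergence is in $L^1$; for the coefficients, it is with values in the continuous functions of $(y,u)$ on any compact set.

The averaged models belong to $\M(\Lambda)$, and their distance is at most $d$ by Jensen's inequality. By Gronwall's inequality, their functionals converge to $F^\theta(y,u)$ uniformly in $u\in\U$ and $y\in O$. The controls $\Pi u$ are admissible in the finite setting, and every control of the finite setting belongs to $\U$. Hence the finite values converge boundedly to $V^\theta$ on $O$, and the finite optimal controls form maximizing sequences for the original problems. By Lemma \ref{lemmaE}, these controls converge in $L^2(O\times[0,T]\times\Omega)$. Both statements pass to the limit. $\Box$

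\subsection{The smoothed equation}
Until the end of the proof of Theorem \ref{ThM}, the setting is finite. Let $H(t,y,\theta,p)$ be the Hamiltonian of $\m^\theta$, and let $\hat u(t,y,\theta,p)$ be the maximizer of ${\mathfrak h}=p^\top\beta^\theta+f^\theta$.

If $\hat u,\hat u'$ are the maximizers at two points $\zeta=(y,\theta,p)$ and $\zeta'=(y',\theta',p')$, then strong concavity gives
\[
\gamma|\hat u-\hat u'|^2\le[{\mathfrak h}(\zeta,\hat u)-{\mathfrak h}(\zeta,\hat u')]-[{\mathfrak h}(\zeta',\hat u)-{\mathfrak h}(\zeta',\hat u')].
\]
Restrict $p$ to a ball whose radius is a constant $C$. Then ${\mathfrak h}_y,{\mathfrak h}_p$ are $C$-Lipschitz in $u$, and ${\mathfrak h}_\theta$ is $C\delta_t$-Lipschitz in $u$. Therefore
\begin{equation}\label{uhat}
|\hat u-\hat u'|\le C\big(|y-y'|+|p-p'|+\delta_t|\theta-\theta'|\big).
\end{equation}
The first derivatives of $H$ are those of ${\mathfrak h}$ evaluated at $\hat u$. Thus $|H_p|\le C$ and $|H_y|\le C(1+|p|)$ for all $p$. Also $H_\theta=p^\top(\beta^1-\beta^0)+f^1-f^0$ depends on $\theta$ only through $\hat u$. By (\ref{uhat}), the first derivatives are Lipschitz for $p$ in the ball, and there
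\begin{equation}\label{Hb}
H_{pp}\ge0,\quad|H_{pp}|+|H_{py}|+|H_{yy}|\le C,\quad|H_{p\theta}|+|H_{y\theta}|\le C\delta_t,\quad|H_{\theta\theta}|\le C\delta_t^2 .
\end{equation}

For $\nu\in(0,1)$, let $H^\nu$ be the average of $H(t,y+\nu y',(1-\nu)\theta+\nu\theta',p+\nu p')$ against a smooth probability density with compact support in $\{|y'|<1,\ 0<\theta'<1,\ |p'|<1\}$. The function $H^\nu$ is smooth and satisfies the same bounds. Define $J(t,y,\theta)$ backward in time by
\begin{equation}\label{visc}
\begin{aligned}
&J(T,y,\theta)=\xi^\theta(y),\qquad J(t_{j+1}-,y,\theta)=\E\{J(t_{j+1},y,\theta)|\G_j\},\\
&\partial_tJ+\nu\Delta_yJ+H^\nu(t,y,\theta,D_yJ)=0,\qquad t\in[t_j,t_{j+1}).
\end{aligned}
\end{equation}
On each atom of $\G_j$, this is a deterministic semilinear heat equation with smooth data and a nonlinearity that is globally Lipschitz in $p$. It has a unique bounded solution that is smooth in $(y,\theta)$ with bounded derivatives. This is the classical consequence of Duhamel's formula, the contraction principle, and differentiation of the equation.

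Take a Wiener process $W$ on another probability space and pass to the product space. From now on, $\E$ and $\E_t$ refer to the product measure and the product filtration. The characteristics $Y_t=Y_t(y,\theta)$ are defined by
\[
dY_t=H^\nu_p(t,Y_t,\theta,p_t)\,dt+\sqrt{2\nu}\,dW_t,\qquad Y_0=y,\qquad p_t=D_yJ(t,Y_t,\theta).
\]
The noise is additive, so the equation is solved path by path, and $y\mapsto Y_t$ is a diffeomorphism of $\R^n$.

We write $\D Z=a$ if $Z_t-\int_0^ta_s\,ds$ is a martingale. The variable $Y_{t_{j+1}}$ is determined by $\G_j$ and $W$. Hence, by (\ref{visc}), the jumps of $J$ and of its derivatives along $Y$ have zero conditional mean. Differentiating (\ref{visc}) and applying It\^o's formula, we get $\D p=-H^\nu_y$. Since $|p_T|\le\Lambda$, Gronwall's inequality gives $|p_t|\le C$. The flow is onto, so
\begin{equation}\label{grad}
|D_yJ|\le C\quad\hbox{everywhere}.
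\end{equation}
In particular, (\ref{uhat}) and (\ref{Hb}) apply along the characteristics.

\begin{lemma}\label{lemmaV}
Put $u^\nu_t(y,\theta)=\hat u(t,Y_t,\theta,p_t)$, and fix $\theta$. As $\nu\to0$, we have $\E J(0,y,\theta)\to V^\theta(y)$ uniformly in $y$, and $u^\nu(y,\theta)\to u^\theta(y)$ in $L^2(dt\times d\P)$ for a.e.\ $y$.
\end{lemma}
{\em Proof.} In this proof, the error terms may depend on the finite model. On the range of $D_yJ$, we have $H^\nu-H=O(\nu)$ and $H^\nu_p-H_p=O(\nu)$. For $u\in\U$, apply It\^o's formula to $J$ along the solution of $d\tilde Y=\beta^\theta(t,\tilde Y,u)\,dt+\sqrt{2\nu}\,dW$. Since $H\ge p^\top\beta^\theta+f^\theta$, and since removing the noise changes the expected reward by $O(\sqrt\nu)$, we get
\[
\E J(0,y,\theta)\ge V^\theta(y)-O(\sqrt\nu).
\]
Along the characteristic, the same formula gives
\[
\E J(0,y,\theta)=\E\Big[\xi^\theta(Y_T)+\int_0^T(H^\nu-p^\top H^\nu_p)\,dt\Big].
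\]
Here $H^\nu_p=\beta^\theta(t,Y,u^\nu)+O(\nu)$ and $H^\nu-p^\top H^\nu_p=f^\theta(t,Y,u^\nu)+O(\nu)$. For each fixed path of $W$, the process $u^\nu$ belongs to $\U$. Thus $\E J(0,y,\theta)$ equals the mean over $W$ of $F^\theta(y,u^\nu)$, up to $O(\sqrt\nu)$. Since $F^\theta(y,u^\nu)\le V^\theta(y)$, the first claim follows. Moreover, $F^\theta(y,u^\nu)\to V^\theta(y)$ in probability with respect to $W$. Lemma \ref{lemmaE} and the boundedness of $K$ give the second claim. $\Box$

\subsection{Estimates along the characteristics}
Fix $\nu$ and $\theta$, and write $H$ for $H^\nu$. Along a characteristic, put
\[
P=D^2_yJ,\quad g=D_y\partial_\theta J,\quad v=\partial^2_\theta J,\qquad
A=H_{pp},\quad L=(H_{p_iy_j})_{ij},\quad a=H_{p\theta}.
\]
For fixed $\nu$, the processes used below are bounded, so the local martingales that occur are martingales. Differentiating (\ref{visc}) twice gives
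\begin{equation}\label{ric}
\begin{aligned}
\D P&=-(H_{yy}+L^\top P+PL+PAP),&\qquad P_T&\ge-\Lambda I,\\
\D g&=-(H_{y\theta}+L^\top g+Pa+PAg),& |g_T|&\le\bar\delta,\\
\D v&=-(H_{\theta\theta}+2a^\top g+g^\top Ag),& v_T&=0 .
\end{aligned}
\end{equation}
The derivatives $M=D_yY$ and $\eta=\partial_\theta Y$ of the flow satisfy
\begin{equation}\label{var}
\dot M=(L+AP)M,\quad M_0=I,\qquad \dot\eta=L\eta+a+A(P\eta+g),\quad\eta_0=0 .
\end{equation}

For $h\in\R^n$ and $\lambda\in\R$, let $S_t(h,\lambda)=h^\top P_th+2\lambda g_t^\top h+\lambda^2v_t$. Suppose that $h$ is an adapted process with $\dot h=Lh+\lambda a+Ak$ for a bounded process $k$, and put $q=Ph+\lambda g$. The product rule and (\ref{ric}) give
\begin{equation}\label{S}
\D\big[S(h,\lambda)\big]=2q^\top Ak-q^\top Aq-\big(h^\top H_{yy}h+2\lambda H_{y\theta}^\top h+\lambda^2H_{\theta\theta}\big).
\end{equation}
By (\ref{Hb}), the last bracket is at most $C(|h|^2+\lambda^2\delta^2)$ in absolute value.

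\begin{lemma}\label{lemmaQ}
Let $\kappa_t=\E_t[\int_t^T\delta_s^2ds+\bar\delta^{\,2}]$. There is a constant $c$, with the same dependence as $C$, such that
\begin{equation}\label{pos}
S_t(h,\lambda)+c|h|^2+c\lambda^2\kappa_t\ge|h|^2\qquad\hbox{for all }h,\lambda .
\end{equation}
In particular, $Q=P+cI\ge I$. Put $\alpha=\tr(AQ)\ge0$ and $R_t=\exp\int_0^t\alpha_s\,ds$. Then, almost surely,
\begin{equation}\label{vol}
\int_OR_t\tr Q_t\,dy\le C .
\end{equation}
\end{lemma}
{\em Proof.} Apply (\ref{S}) on $[t,T]$ with $k=0$ and a given value $h_t$. We have
\[
\sup_{s\ge t}|h_s|^2\le C\Big(|h_t|^2+\lambda^2\int_t^T\delta^2ds\Big),\qquad
S_T(h_T,\lambda)\ge-C|h_T|^2-\lambda^2\bar\delta^{\,2}.
\]
Since $A\ge0$, it follows that $S_t(h_t,\lambda)\ge-C(|h_t|^2+\lambda^2\kappa_t)$. This proves (\ref{pos}). By continuity, it holds simultaneously for all $h,\lambda,y$. As the flow is onto, $D^2_yJ+cI\ge I$ everywhere.

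By (\ref{var}), $\det M_t=R_t\exp\int_0^t\tr(L-cA)\,ds$, so $R_t\le C\det M_t$. All characteristics are driven by the same noise, and $H_p$ is bounded. Hence $Y_t(O)$ lies in a ball ${\cal B}$ of radius $C$, with a random center. A change of variables gives
\[
\int_OR_t\tr Q_t\,dy\le C\int_{\cal B}\big(\Delta_yJ(t,x,\theta)+cn\big)\,dx .
\]
The right side is at most $C$ by the divergence theorem and (\ref{grad}). $\Box$

\medskip
A positive semidefinite matrix is bounded by its trace times the identity. Applying this to $Q^{1/2}AQ^{1/2}$ and to $Q$, we get
\begin{equation}\label{trace}
x^\top Ax\le\alpha\,x^\top Q^{-1}x,\qquad |x|^2\le(\tr Q)\,x^\top Q^{-1}x,\qquad x\in\R^n .
\end{equation}
The first inequality ties the two energies below to the expansion of volume. It is essential that the factor in it is exactly $\alpha$.

\begin{lemma}[Backward estimate]\label{lemmaB}
$\int_O\E v_0\,dy\le Cd^2$.
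\end{lemma}
{\em Proof.} Let $\Phi=g^\top Q^{-1}g$ and $h=Q^{-1}g$, so that $|h|^2\le\Phi$. The function
\[
(g,Q)\mapsto g^\top Q^{-1}g=\max_x\,(2g^\top x-x^\top Qx)
\]
is smooth and convex for $Q>0$. In It\^o's formula, its second order terms and its jump corrections are therefore nonnegative. Hence $\Phi_t-\int_0^t\varphi\,ds$ is a submartingale, where $\varphi=2h^\top\D g-h^\top(\D P)h$. Substituting (\ref{ric}) and $Ph=g-ch$, we find
\[
\varphi=-g^\top Ag+c^2h^\top Ah-2c\,h^\top Lh+h^\top H_{yy}h-2h^\top H_{y\theta}+2c\,h^\top a-2g^\top a .
\]
By (\ref{Hb}) and (\ref{trace}),
\begin{equation}\label{ga}
g^\top Ag\le\alpha\Phi,\qquad 2|g^\top a|\le\Phi+C\delta^2\tr Q .
\end{equation}
Since $\tr Q\ge1$, it follows that $\varphi\ge-(\alpha+C)\Phi-C\delta^2\tr Q$. Multiply $\Phi$ by the integrating factor $e^{Ct}R_t$ and use $\Phi_T\le\bar\delta^{\,2}$. We obtain
\begin{equation}\label{Xi}
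R_t\Phi_t\le C\,\E_t\Xi,\qquad \Xi=R_T\bar\delta^{\,2}+\int_0^T\delta_s^2R_s\tr Q_s\,ds .
\end{equation}
By the last line of (\ref{ric}), by (\ref{ga}) and (\ref{Xi}), and because $R\ge1$,
\[
\E v_0\le\E\int_0^T\big[C\delta^2\tr Q+(1+\alpha)\Phi\big]dt
\le C\,\E\,\Xi+C\,\E\Big[\Xi\int_0^T\frac{1+\alpha_t}{R_t}\,dt\Big].
\]
The last integral is at most $T+1$, since $\int_0^T\alpha_tR_t^{-1}dt=1-R_T^{-1}$. Thus $\E v_0\le C\,\E\,\Xi$. The variables $\delta_s$ and $\bar\delta$ do not depend on $y$, so (\ref{vol}) gives $\int_O\E\,\Xi\,dy\le Cd^2$. $\Box$

\begin{lemma}[Forward estimate]\label{lemmaW}
For every $t$,
\[
\E\Big(\int_O\big(|\partial_\theta Y_t|+|\partial_\theta p_t|\big)\,dy\Big)^2\le Cd^2 .
\]
\end{lemma}
{\em Proof.} We have $\partial_\theta Y=\eta$ and $\partial_\theta p=q=P\eta+g$. Put
\[
\EE=S(\eta,1)+c|\eta|^2+c\kappa,\qquad \tilde q=q+c\eta=Q\eta+g .
\]
Apply (\ref{pos}) with $\lambda=1$, first at $h=\eta$ and then at $h=\eta-Q^{-1}\tilde q$. This gives
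\begin{equation}\label{EE}
|\eta|^2\le\EE,\qquad \tilde q^{\,\top}Q^{-1}\tilde q\le\EE .
\end{equation}
By (\ref{var}), identity (\ref{S}) applies with $h=\eta$, $\lambda=1$ and $k=q$. Also $\D\kappa=-\delta^2$. Hence
\begin{align*}
\D\EE&\le q^\top Aq+2c\,\eta^\top Aq+C(|\eta|^2+\delta^2)\\
&\le\tilde q^{\,\top}A\tilde q+C(|\eta|^2+\delta^2)\le(\alpha+C)\EE+C\delta^2 ,
\end{align*}
where the last step uses (\ref{trace}) and (\ref{EE}). Multiply $\EE$ by $e^{-Ct}R_t^{-1}$. Since $\EE_0=v_0+c\kappa_0$ and $\E\kappa_0=d^2$, Lemma \ref{lemmaB} yields
\[
\int_O\E\big[\EE_t/R_t\big]\,dy\le C\int_O(\E\,\EE_0+d^2)\,dy\le Cd^2 .
\]
By (\ref{trace}) and (\ref{EE}), $|\eta|+|q|\le C(\EE\tr Q)^{1/2}$. The Cauchy--Schwarz inequality gives, for each $\omega$,
\[
\Big(\int_O(|\eta_t|+|q_t|)\,dy\Big)^2\le C\int_OR_t\tr Q_t\,dy\ \int_O\frac{\EE_t}{R_t}\,dy .
\]
It remains to use (\ref{vol}) and take expectations. $\Box$

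\medskip
{\em Proof of Theorem \ref{ThM}.} Lemma \ref{lemmaB} says that $\partial_\theta^2\int_O\E J(0,y,\theta)\,dy\le Cd^2$. Letting $\nu\to0$ and using Lemma \ref{lemmaV}, we obtain (\ref{conc}). By (\ref{uhat}),
\[
|u^\nu_t(y,1)-u^\nu_t(y,0)|\le C\delta_t+C\int_0^1\big(|\partial_\theta Y_t|+|\partial_\theta p_t|\big)\,d\theta .
\]
Lemma \ref{lemmaW} and Jensen's inequality in $\theta$ give (\ref{Mu}) for $u^\nu$. By Lemma \ref{lemmaV}, (\ref{Mu}) holds for the optimal controls. This settles the finite setting, and Lemmas \ref{lemmaF} and \ref{lemmaL} give the theorem. $\Box$

\subsection{Proofs of the remaining statements}
{\em Proof of Corollary \ref{corX}.} In case (i), $\delta_t\le C|X^1_t-X^0_t|$ and $\bar\delta=0$. In case (ii), take $Y-Z^i$ as the state. This translates the coefficients in $y$ and preserves $\M(\Lambda)$. The two resulting models satisfy $\delta_t\le C|Z^1_t-Z^0_t|$ and $\bar\delta\le C|Z^1_T-Z^0_T|$. Apply Theorem \ref{ThM}. $\Box$

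\medskip
{\em Proof of Theorem \ref{ThE}.} Consider a perturbed model $\m'=(b,B,f+\phi,\xi+\psi)\in\M(C)$, where $\phi=\phi_t(y)$ does not depend on $u$. Put
\[
\ell(y,u)=F'(y,u)-F(y,u)=\E\Big[\int_0^T\phi_t(Y^{y,u}_t)\,dt+\psi(Y^{y,u}_T)\Big].
\]
Since $F'\le V'$, we have
\[
\ell(y,u)-\ell(y,u^*)\le[V(y)-F(y,u)]+[V'(y)-F'(y,u^*)].
\]
Both brackets are nonnegative. By (\ref{Mloss}), for every Borel set $O'\subset O$,
\begin{equation}\label{test}
\int_{O'}[\ell(y,u(y))-\ell(y,u^*(y))]\,d\pi\le\int_{O'}[V(y)-F(y,u(y))]\,d\pi+C\,d(\m,\m')^2 .
\end{equation}

Let $a_t=\|\mu_t-\mu^*_t\|_*\le2$. All trajectories lie in a fixed ball. Take a countable subset of $\{\|\chi\|\le1\}$ that is uniformly dense on this ball, and let $\chi_t$ be its first element with $\int\chi_t\,d(\mu_t-\mu_t^*)\ge a_t/2$. This choice is progressively measurable. Apply (\ref{test}) with $O'=O$, $\psi=0$ and $\phi_t=sa_t\chi_t$, where $s\in(0,1]$. We get
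\[
\frac s2\,\E\int_0^Ta_t^2\,dt\le\e+Cs^2\,\E\int_0^Ta_t^2\,dt .
\]
A small fixed $s$ gives (\ref{Elaw}).

To prove (\ref{Eu}), we first show that
\begin{equation}\label{shift}
\int_O\E\sup_t|Y^*_t(y+h)-Y^*_t(y)|\,dy\le C|h|,\qquad |h|\le{\rm diam}\,O .
\end{equation}
Extend the model to $[-1,T]$ by setting $\F_t=\F_0$, $B=0$ and $f=-\frac\gamma2|u|^2$ for $t<0$. On $[-1,0)$, take $b=0$ in one extension and $b=h$ in another. Then (\ref{shift}) follows from (\ref{MY}) for these two extensions.

We may assume $0<\e\le1$. Divide $O$ into $k^n$ equal cubes $O_i$. Integrating (\ref{shift}) over $|h|\le{\rm diam}\,O/k$, we see that there are points $y_i\in O_i$ with
\begin{equation}\label{cubes}
\sum_i\int_{O_i}\E\sup_t|Y^*_t(y)-Y^*_t(y_i)|\,dy\le C/k .
\end{equation}
Apply (\ref{test}) on $O_i$ with $\phi_t(x)=s|x-Y^*_t(y_i)|^2$ and $\psi(x)=s|x-Y^*_T(y_i)|$, where $s\in(0,1]$. Both functions are cut off smoothly outside the ball containing the trajectories. Then $\m'\in\M(C)$ and $d(\m,\m')\le Cs$. Sum over $i$, divide by $s$, and use (\ref{cubes}) and the triangle inequality. With $z=Y^{y,u(y)}-Y^*(y)$, we obtain
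\[
\int_O\E\Big[\int_0^T|z_t|^2dt+|z_T|\Big]dy\le C\Big(\frac1k+\frac\e s+sk^n\Big).
\]
Take $k=\lceil\e^{-1/(n+2)}\rceil$ and $s=k^{-n-1}$. Now (\ref{Eu}) follows from (\ref{uY}). $\Box$

\medskip
{\em Proof of Theorem \ref{ThG}.} Fix a closed ball containing all trajectories from $O$ for all models in $\M(2\Lambda)$. Progressively measurable processes with values in the probability measures on this ball form a complete metric space under
\[
|\mu-\mu'|_2^2=\E\int_0^T\|\mu_t-\mu'_t\|_*^2\,dt .
\]
Write $\langle\phi,\mu\rangle=\E\int_0^T\!\int\phi_t\,d\mu_t\,dt$. Let $\T(\n)$ be the image of $\pi$ under the optimal flow of a model $\n$, and let $\n+\phi$ be the model with $\phi$ added to its running reward. For models in $\M(2\Lambda)$,
\begin{align}
|\T(\n)-\T(\n')|_2&\le C\,d(\n,\n'),\label{T1}\\
|\T(\n+\phi)-\T(\n+\phi')|_2^2&\le C_0\,\langle\phi-\phi',\T(\n+\phi)-\T(\n+\phi')\rangle .\label{T2}
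\end{align}
The first bound follows from (\ref{MY}). In the second, the pairing is the sum of two nonnegative average losses: those of the optimal controls of each model when used in the other. So (\ref{T2}) follows from (\ref{Elaw}). It is an inequality of the type of Baillon and Haddad (1977). Set $\lambda_0=1/(4C_0)$.

Let $\tau\in[0,1]$ and $\n,\n'\in\M((2-\tau)\Lambda)$, and put $d=d(\n,\n')$. Suppose that
\[
\mu=\T(\n+\tau\Psi(\mu)),\qquad \mu'=\T(\n'+\tau\Psi(\mu')).
\]
Let $\mu''=\T(\n+\tau\Psi(\mu'))$ and $x=|\mu-\mu'|_2$. By (\ref{T1}), $|\mu''-\mu'|_2\le Cd$. Writing $\mu-\mu''=(\mu-\mu')+(\mu'-\mu'')$ and using (\ref{T2}), (\ref{Psi1}) and (\ref{Psi2}), we get
\[
|\mu-\mu''|_2^2\le C_0\tau\langle\Psi(\mu)-\Psi(\mu'),\mu-\mu''\rangle\le\tfrac14x^2+Cxd .
\]
Hence $x^2\le\frac12x^2+Cxd+Cd^2$, that is,
\begin{equation}\label{T3}
|\mu-\mu'|_2\le C_1\,d(\n,\n'),
\end{equation}
with $C_1$ independent of $\tau$. For $\tau=1$, this gives uniqueness. It also gives $d(\n+\Psi(\mu),\n'+\Psi(\mu'))\le Cd$, so the stability claim follows from Theorem \ref{ThM}.

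Existence follows by continuation in $\tau$, as in Hu and Peng (1995). Suppose that an equilibrium for the interaction $\tau\Psi$ exists for every model in $\M((2-\tau)\Lambda)$. This is true for $\tau=0$. Let $0<s\le\min(1-\tau,1/(2C_1\Lambda))$ and $\n\in\M((2-\tau-s)\Lambda)$. Map a process $\mu$ to the equilibrium of the model $\n+s\Psi(\mu)$ with interaction $\tau\Psi$. By (\ref{T3}) and (\ref{Psi1}), this map is a contraction. Its fixed point is an equilibrium of $\n$ with interaction $(\tau+s)\Psi$. Finitely many steps lead to $\tau=1$. $\Box$

\section{Discussion and future development}
Under (A1)--(A4), the robustness that motivates first order BSPDEs extends from values to strategies. After averaging over the initial state, a non-concave problem responds to model error at the same rates as a strongly concave one. The proof uses the filtration only through conditional expectations and Jensen's inequality, which is why the constants do not depend on the law of the underlying process.

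The results have definite limits. By Example \ref{ex2}, they do not extend to rewards that are linear in the control. We have not treated hard state constraints, noise with a state-dependent coefficient, or changes of the filtration. The order in (\ref{Elaw}) is optimal by Example \ref{ex}, but we do not claim this for (\ref{Eu}). The same example shows that the exponent there cannot exceed $1/2$. It would be interesting to know whether $1/2$ holds in every dimension.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Backhoff-Veraguas, J., Bartl, D., Beiglb\"ock, M., and Eder, M. (2020). Adapted Wasserstein distances and stability in mathematical finance. {\em Finance Stoch.} {\bf 24}.
\item Baillon, J.-B., and Haddad, G. (1977). Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones. {\em Israel J. Math.} {\bf 26}.
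\item Bartl, D., and Wiesel, J. (2023). Sensitivity of multiperiod optimization problems with respect to the adapted Wasserstein distance. {\em SIAM J. Financial Math.} {\bf 14}.
\item Bender, C., and Dokuchaev, N. (2016). A first-order BSPDE for swing option pricing. {\em Math. Finance} {\bf 26}; arXiv:1305.3988.
\item Bender, C., and Dokuchaev, N. (2017). A first-order BSPDE for swing option pricing: classical solutions. {\em Math. Finance} {\bf 27}; arXiv:1402.6444.
\item Cardaliaguet, P., Seeger, B., and Souganidis, P. (2022). Mean field games with common noise and degenerate idiosyncratic noise. arXiv:2207.10209.
\item Cardaliaguet, P., and Souganidis, P. (2022). On first order mean field game systems with a common noise. {\em Ann. Appl. Probab.} {\bf 32}; arXiv:2009.12134.
\item Carmona, R., Delarue, F., and Lacker, D. (2016). Mean field games with common noise. {\em Ann. Probab.} {\bf 44}; arXiv:1407.6181.
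\item Crippa, G., and De Lellis, C. (2008). Estimates and regularity results for the DiPerna--Lions flow. {\em J. Reine Angew. Math.} {\bf 616}.
\item Dokuchaev, N. (2018). First order BSPDEs in higher dimension for optimal control problems. arXiv:1603.06825; extended version of {\em SIAM J. Control Optim.} {\bf 55}, 818--834.
\item Evans, L. C. (2010). Adjoint and compensated compactness methods for Hamilton--Jacobi PDE. {\em Arch. Ration. Mech. Anal.} {\bf 197}.
\item Hu, Y., Kallus, N., and Mao, X. (2022). Fast rates for contextual linear optimization. {\em Management Sci.} {\bf 68}.
\item Hu, Y., and Peng, S. (1995). Solution of forward-backward stochastic differential equations. {\em Probab. Theory Related Fields} {\bf 103}.
\item H\"utter, J.-C., and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. {\em Ann. Statist.} {\bf 49}.
\item Lasry, J.-M., and Lions, P.-L. (2007). Mean field games. {\em Jpn. J. Math.} {\bf 2}.
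\item Lin, C.-T., and Tadmor, E. (2001). $L^1$-stability and error estimates for approximate Hamilton--Jacobi solutions. {\em Numer. Math.} {\bf 87}.
\item Mania, H., Tu, S., and Recht, B. (2019). Certainty equivalence is efficient for linear quadratic control. {\em Adv. Neural Inf. Process. Syst.} {\bf 32}.
\item Peng, S. (1992). Stochastic Hamilton--Jacobi--Bellman equations. {\em SIAM J. Control Optim.} {\bf 30}.
\item Qiu, J. (2026). Existence and uniqueness of viscosity solutions for stochastic Hamilton--Jacobi--Bellman equations. arXiv:2610.10806.
\end{list}
\end{document}
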